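# Kernel Fairness Gradients for Scalar Predictions: A Three-Round Hierarchy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with a kernel fairness regularizer requires the gradient of a term that couples all clients. KFFL (Arif et al., 2025) estimates it in two rounds using random features, and the variance of the estimate is the noise floor in its convergence guarantee. We determine the smallest achievable error, up to logarithmic factors, for **every number of rounds**.

We consider a binary sensitive attribute, scalar predictions with logarithmic precision and bounded gradients, $m$ clients of equal size, and $d$ parameters. Each client exchanges $B\gtrsim d\log B$ bits with the server over its own link. For the Laplace and distance kernels on $[0,1]$, and the Gaussian kernel on a polynomially wide range, the minimax mean squared error with one, two, and three or more rounds is, respectively,

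$$\tilde\Theta\Big(\frac{d^2}{mB^2}\Big),\qquad \tilde\Theta\Big(\frac{1+d/m}{mB^3}\Big),\qquad \tilde\Theta\Big(\frac1{mB^3}\Big).$$

Up to logarithms, every two-round method therefore loses a factor $1+d/m$, a third round recovers it, and further rounds gain nothing. The same hierarchy holds, with other exponents, for all half-integer Matérn kernels on $[0,1]$. Our estimators are unbiased. Our lower bounds allow bias and hold for linear models.

## 1 Introduction

A model trained across several institutions can treat demographic groups equally at each institution and unequally over the whole population. Enforcing **group fairness** globally therefore requires clients to exchange information about their predictions. Communication is usually the scarce resource in federated learning, so it matters how much information is needed.

Arif et al. (2025) penalize the kernel Hilbert–Schmidt independence criterion (KHSIC) between predictions and sensitive attributes. Their algorithm, KFFL, spends two rounds per iteration on the gradient of this penalty. Clients first upload $D\times D$ random feature matrices, and then use the aggregate to compute their shares of the gradient. If the estimate has variance $\sigma^2$, their convergence theorem bounds the average squared gradient norm after $T$ iterations by $O(1/T)+4\sigma^2$. They list both the two rounds and the variance among the limitations of the method.

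We show how these two limitations trade off. The gradient pairs two objects: the signed distribution of all predictions, and the $d$-dimensional derivatives attached to those predictions. An optimal protocol has three steps:

1. Find where the predictions concentrate.
2. Summarize their distribution with extra resolution in those places.
3. Let each client apply the summary to its own derivatives.

With only two rounds, the refined summary arrives too late to be returned to the clients. They must upload derivatives instead, at a cost of $d$ numbers each. We prove that no two-round protocol avoids this cost.

Under the assumptions of Section 2, our contributions are the following.

- We prove lower bounds on the error of arbitrary protocols with one round, two rounds, and any number of rounds (Theorem 1).
- We give unbiased protocols that match all three bounds up to logarithmic factors, jointly in $m$, $d$ and $B$ (Theorem 2 and Table 1).
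- For the twice differentiable kernels, we extend the lower bound for any number of rounds to complete training algorithms, whether or not they estimate gradients (Corollary 2).

| Method | Rounds | Worst-case variance |
|---|---|---|
| KFFL (Arif et al., 2025) | 2 | at least $N^{-1/2}$ |
| One shared sample of predictions (Rychener et al., 2025) | 2 | $N^{-1}$ |
| Algorithm 3 | 1 | $d^2/(mN^2)$ |
| Algorithm 2 | 2 | $(1+d/m)/(mN^3)$ |
| Algorithm 1 | 3 | $1/(mN^3)$ |

*Table 1: Order of the variance with $O(N)$ numbers per client, $N\ge d$, for the Gaussian kernel on a wide range. The last three rows are optimal up to logarithms.*

The closest earlier bounds are those of Gopalan et al. (2025), who study scalar expectations shared between two parties. Their result for the greater-than function already has the exponent in $B^{-3}$. The joint dependence on dimension, clients and rounds is new, to our knowledge. In particular, our separation between two and three rounds comes from the target being a vector. Appendix A.1 discusses related work further.

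## 2 Preliminaries

### 2.1 The Fairness Gradient

There are $m\ge2$ clients, each holding $n/m$ records $(x_a,s_a)$ with $s_a\in\{0,1\}$. The proportion $p=\frac1n\sum_a s_a$ does not change during training and is known to everyone. At the current parameter $\omega\in\mathbb R^d$, with $d\ge2$, the predictions $f_a=f(x_a;\omega)$ are scalars and $\|\nabla f_a\|\le1$.

For a binary attribute, the centered attribute kernel matrix is a multiple of $(s-p\mathbf 1)(s-p\mathbf 1)^\top$. With prediction kernel $\kappa(u-v)$, the empirical KHSIC is therefore proportional to

$$\psi(\omega)=\frac1{2n^2}\sum_{a,a'}(s_a-p)(s_{a'}-p)\,\kappa(f_a-f_{a'}).$$

So is the squared maximum mean discrepancy (MMD) between the predictions of the two groups.

Let $h=\kappa'$, with $h(0)=0$. For finitely supported measures $\mu,\nu$, at most one of them vector-valued, put

$$\langle\mu,\nu\rangle=\iint h(u-v)\,d\mu(u)\,d\nu(v)=-\langle\nu,\mu\rangle.$$

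Write $|\mu|$ for the measure with masses $\|\mu\{u\}\|$, and $\|\mu\|$ for its total mass. Client $i$ can compute

$$A_i=\frac mn\sum_{a\in\text{client }i}(s_a-p)\nabla f_a\,\delta_{f_a},\qquad Q_i=\frac mn\sum_{a\in\text{client }i}(s_a-p)\,\delta_{f_a}.$$

Both have norm at most one. Dropping a client index denotes an average, as in $A=\frac1m\sum_iA_i$. Since $h$ is odd,

$$\nabla\psi(\omega)=\langle A,Q\rangle.\tag{1}$$

If $\kappa$ has a corner at zero, (1) serves as the definition of the gradient at ties.

### 2.2 Kernels

We treat the following kernels. Each has a prediction range $I$ and an *order* $\beta$.

| Kernel | $I$ | $\beta$ |
|---|---|---|
| Gaussian, $e^{-t^2/2}$ | $\mathbb R$ | $0$ |
| Distance, $-\lvert t\rvert$ | $[0,1]$ | $0$ |
| Matérn of smoothness $j+\frac12$, $j=0,1,\dots$ (Laplace for $j=0$) | $[0,1]$ | $2j$ |

Predictions have precision $b$: they lie in the set $\mathcal L$ of multiples of $2^{-b}$ in $I\cap[-2^b,2^b]$. The constants $c,C>0$ depend only on the kernel and may change between occurrences.

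### 2.3 Protocols

**Definition 1.** In each *round*, the server sends every client a message, possibly a different one to each, and the clients then reply simultaneously. After the last round, the server outputs $g\in\mathbb R^d$. The server holds no records. Everyone knows $\omega$ and may use shared and private randomness. Message lengths are fixed in advance. The protocol *uses $B$ bits* if each client sends and receives at most $B$ bits in total.

Let $\sigma_r^2(B)$ be the infimum, over $r$-round protocols using $B$ bits, of the worst-case value of $\mathbb E\|g-\nabla\psi(\omega)\|^2$. The worst case ranges over all models and datasets above, of any size.

The FAIR1 and FAIR2 stages of KFFL form a two-round protocol that exchanges $N=\Theta(d+D^2)$ numbers. Suppose its Fourier features are independent. Averaging out the attribute features can only reduce the variance, and it leaves a mean of $D$ independent copies of a single-feature estimate. That estimate is nonconstant already on two records, and it is unchanged when those records are copied to every client. The worst-case variance is thus at least $c/D\ge cN^{-1/2}$ for every $m$.

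## 3 The Optimal Error in the Federated Setting

Define

$$V_1(B)=\frac1m\Big(\frac dB\Big)^{2\beta+2},\qquad V_2(B)=\frac{1+d/m}{mB^{2\beta+3}},\qquad V_r(B)=\frac1{mB^{2\beta+3}}\quad(r\ge3).$$

All results in this section assume the setting of Section 2.

**Theorem 1 (Lower bounds).** *Let $B\ge d$ and $b\ge C\log B$. For every $r\ge1$,*

$$\sigma_r^2(B)\ge c\,V_r(B).$$

*This holds even for linear models with $O(B)$ records per client and publicly known sensitive attributes. For the Gaussian kernel, predictions of magnitude $O(B\sqrt{\log B})$ suffice.*

**Theorem 2 (Upper bounds).** *Let $N\ge d$ be an integer. For $r=1,2,3$, there is an $r$-round protocol using $O(N(b+\log N))$ bits such that, on every dataset,*

$$\mathbb E g=\nabla\psi(\omega),\qquad \mathbb E\|g-\nabla\psi(\omega)\|^2\le C\,V_r(N).$$

Taking $N$ of order $B/\log B$ gives the following.

**Corollary 1.** *Suppose $C\log B\le b=O(\log B)$ and $B/(d\log B)$ exceeds a sufficiently large constant. Then, for every $r$,*

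$$c\,V_r(B)\le\sigma_r^2(B)\le O\big((\log B)^{2\beta+3}\big)\,V_r(B).$$

For example, take the Gaussian kernel, a fixed number of clients, and messages about the size of the model, $N=d$. KFFL has worst-case variance at least of order $d^{-1/2}$. Up to logarithms, the optimum is of order $1$ with one round, $d^{-2}$ with two, and $d^{-3}$ with three or more.

A training algorithm need not estimate gradients, but the last lower bound still applies to it.

**Corollary 2.** *Let $\kappa$ be Gaussian, or Matérn of half-integer smoothness at least $3/2$, and let $B\ge d$. There is a public quadratic loss $\ell$, common to all clients, and a family of datasets for a linear model with the following properties. Each objective $F=\ell+\psi$ is strongly convex with condition number at most $2$. Any algorithm that uses $B$ bits over the whole of training returns, on some dataset in the family, a point $\hat\omega$ with*

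$$\mathbb E\|\nabla F(\hat\omega)\|^2\ge \frac{c}{mB^{2\beta+3}}.$$

The proofs are in Appendices A.5–A.7.

## 4 Communication-Efficient Sketches of the Predictions

Our proofs use two properties of the kernel. The first gives the upper bounds and the second gives the lower bounds.

**Lemma 1.** *For each kernel of Section 2.2, $h$ is bounded and the following hold.*

*(a) There is a finite measure $\Lambda$ on $\mathbb R$ such that, on every open interval $J$ (bounded if $\beta>0$), $h$ is uniformly within $|J|^\beta\Lambda(J)$ of a polynomial of degree at most $\beta$. Here $|J|$ is the length of $J$, and $|J|^0=1$.*

*(b) For each $M\ge1$, there are points $u_1,\dots,u_M$, signed measures $\nu_1,\dots,\nu_M$, and $\gamma\ge cM^{-\beta}$ such that the matrix $\Gamma_{kl}=\langle\delta_{u_k},\nu_l\rangle$ has all its singular values in $[\gamma/2,3\gamma/2]$. Each $\nu_l$ is an average of $2^\beta$ dipoles $\delta_v-\delta_{v'}$. All the points involved lie in $\mathcal L$ if $b\ge C\log(2M)$.*

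Write $\Lambda_\nu$ for the convolution of $\Lambda$ with $|\nu|$. Its total mass is at most $C\|\nu\|$. It records where $u\mapsto\langle\delta_u,\nu\rangle$ is far from a polynomial.

A finite list of real *marks* cuts the line into open intervals, called *cells*. The *$N$-quantiles* of a finite measure $\rho$ are the marks

$$t_j=\inf\{t:\rho((-\infty,t])\ge j\rho(\mathbb R)/N\},\qquad 1\le j<N,$$

listed with multiplicity. If $\rho=0$, we set $t_j=0$.

A *one-atom sample* of $\mu$ chooses an atom $U$ with probability $\|\mu\{U\}\|/\|\mu\|$ and gives it the weight $\|\mu\|\,\mu\{U\}/\|\mu\{U\}\|$. Its mean is $\mu$. A sample of the zero measure is zero.

**Definition 2 (Sketch).** Let $\mu$ be supported on $\mathcal L$, and let $T$ be a list of at most $N$ marks. Add to $T$ the $N$-quantiles of $|\mu|$ and, if $\beta>0$, the points $0,1/N,\dots,1$.

The random measure $\mathsf S_N(\mu;T)$ agrees with $\mu$ at the marks and on cells containing at most $\beta+1$ atoms. On each other cell $J$, independently, it replaces the restriction $\mu_J$ by

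$$\mu_J^*+\sum_{k=0}^{\beta}\Big(\int L_k\,d(\mu_J-\mu_J^*)\Big)\delta_{z_k}.$$

Here $\mu_J^*$ is a one-atom sample of $\mu_J$. The nodes $z_0,\dots,z_\beta$ are atoms of $\mu_J$ that maximize the absolute Vandermonde determinant, and the $L_k$ are their Lagrange polynomials.

**Lemma 2.** *The sketch $\hat\mu=\mathsf S_N(\mu;T)$ has $O(N)$ atoms, all in $\mathcal L$. It satisfies $\mathbb E\hat\mu=\mu$ and $\|\hat\mu\|\le C\|\mu\|$. For every fixed $\nu$,*

$$\mathbb E\|\langle\hat\mu-\mu,\nu\rangle\|^2\le CN^{-2\beta-2}\,\|\mu\|^2\,\|\nu\|\max_{J\text{ a cell of }T}\Lambda_\nu(J).$$

For measures of bounded norm, the variance is always $O(N^{-2\beta-2})$. Marks adapted to $\nu$ save another factor $N$. One round suffices to find such marks for $\nu=A$.

**Lemma 3.** *Let $T_i$ be the $N$-quantiles of $\Lambda_{A_i}$. Let $T^*$ consist of every $m$-th entry of the sorted concatenation of $T_1,\dots,T_m$. Then $\Lambda_{A_i}(J)\le C/N$ for every cell $J$ of $T_i$, and $\Lambda_A(J)\le C/N$ for every cell $J$ of $T^*$.*

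The lemmas are proved in Appendices A.2–A.4.

## 5 The Algorithms

Every sketch and sample below uses fresh randomness.

**Algorithm 1 (three rounds)**

1. Client $i$ sends $T_i$.
2. The server sends $T^*$. Client $i$ returns $Q_i'=\mathsf S_N(Q_i;T^*)$.
3. The server sends $\tilde Q_i=\mathsf S_N(Q';T_i)$ to client $i$, who returns $\langle A_i,\tilde Q_i\rangle$.

The output is $g=\frac1m\sum_i\langle A_i,\tilde Q_i\rangle$.

With two rounds, the clients must work with a sketch made before $T^*$ is known. The server corrects the result afterwards, using as many derivatives as fit in a message.

**Algorithm 2 (two rounds)**

1. Client $i$ sends $T_i$ and $\hat Q_i=\mathsf S_N(Q_i;\emptyset)$.
2. The server sends $T^*$ and $\tilde Q_i=\mathsf S_N(\hat Q;T_i)$ to client $i$. The client returns $\langle A_i,\tilde Q_i\rangle$, the sketch $Q_i'=\mathsf S_N(Q_i;T^*)$, and the average $\hat A_i$ of $\lfloor N/d\rfloor$ independent one-atom samples of $A_i$.

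The output is $g=\frac1m\sum_i\langle A_i,\tilde Q_i\rangle+\langle\hat A,Q'-\hat Q\rangle$.

**Algorithm 3 (one round)**

1. Client $i$ sends $\hat A_i=\mathsf S_{\lfloor N/d\rfloor}(A_i;\emptyset)$ and $\hat Q_i=\mathsf S_N(Q_i;\emptyset)$.

The output is $g=\langle\hat A,\hat Q\rangle$.

Each message contains $O(N)$ numbers. Appendix A.6 describes their encoding in bits.

## 6 Conclusions

For the kernels studied here, the optimal error of a fairness gradient has three levels, up to logarithms, reached with one, two and three rounds. Random features are polynomially far from the two-round optimum. When the number of parameters is polynomially larger than the number of clients, the two-round pattern is itself suboptimal.

**Limitations and Future Work**

- Our bounds are worst-case and leave a logarithmic gap.
- The Gaussian lower bounds need predictions spread over many bandwidths. The Gaussian kernel satisfies Lemma 1(a) for every $\beta$, so on $[0,1]$ the upper bounds hold with every exponent. The lower bounds for the other kernels hold on $[0,1]$.
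- The separation between round counts concerns a gradient computed afresh. An optimizer might avoid it by reusing information from earlier iterates, although it remains subject to Corollary 2.
- Like KFFL, our protocols have no privacy guarantee. They transmit some individual predictions, and Algorithms 2 and 3 also transmit individual derivatives.

Private protocols and vector-valued predictions remain open.

## A Appendix

### A.1 Related Works

In fair federated learning, Wang et al. (2023) compute gradients of fairness metrics that are determined by a few summary statistics. Arif et al. (2025) use random features for the KHSIC. Rychener et al. (2025) obtain an unbiased MMD gradient by sharing a random sample of predictions, which has the usual Monte Carlo variance. These works design algorithms and prove convergence, whereas we ask for the best estimator at a given communication cost.

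Gopalan et al. (2025) study the estimation of $\mathbb E f(x,y)$ when two parties hold the laws of $x$ and $y$. Up to logarithms, they obtain the tight costs $\varepsilon^{-2/3}$ for equality and greater-than, and $\varepsilon^{-2/5}$ for absolute difference. They also prove a general spectral lower bound by reduction from Gap-Hamming. Their lower bounds hold for constant success probability, while ours concern mean squared error. Their protocols use sampling with variance reduction, and the correction in Algorithm 2 is in the spirit of their debiasing step.

Huang and Yi (2014) show that approximating a distribution function held by $m$ parties costs about $\sqrt m/\varepsilon$ in total. This is the scalar analogue of our one-round rate for $\beta=0$. Separations between round counts are classical for pointer chasing (Nisan & Wigderson, 1993), and Liu (2021) proves that interaction helps in nonparametric estimation.

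Several of our ingredients are standard. Stratified sampling with polynomial corrections goes back to Bakhvalov (1959) and Haber (1969), and the nodes in Definition 2 are Fekete points. The merging rule in Lemma 3 is regular sampling (Shi & Schaeffer, 1992). Lemma 4(c) is the maximum-entropy argument of rate–distortion theory. Ordentlich and Polyanskiy (2024) prove rate–distortion bounds for matrix products without interaction.

### A.2 Proof of Lemma 1

Up to a fixed rescaling, the Matérn kernel of smoothness $j+\frac12$ is $e^{-|t|}$ times a polynomial in $|t|$. Its Fourier transform is proportional to $(1+\xi^2)^{-j-1}$. Hence $\kappa\in C^{2j}$, and $(1-\partial^2)^{j+1}\kappa$ is a nonzero multiple of $\delta_0$.

It follows that $h^{(\beta)}=\kappa^{(2j+1)}$ has a nonzero jump at zero, while the lower derivatives of $h$ are continuous. Away from zero, $h^{(\beta+1)}$ is bounded and integrable. The distance kernel has the same properties with $\beta=0$.

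**(a)** For each kernel, $h$ is bounded and $h^{(\beta)}$ has bounded variation on $\mathbb R$. Let $\Lambda$ be its variation measure. The oscillation of $h^{(\beta)}$ on $J$ is at most $\Lambda(J)$. When $\beta=0$, this includes the value $h(0)=0$, which lies between the one-sided limits. Taylor's formula at a nonzero point of $J$ gives the claim.

**(b)** It suffices to make every entry of $\Gamma-\gamma\,\mathrm{Id}$ at most $\gamma/(2M)$ in absolute value, since its operator norm is then at most $\gamma/2$.

For the Gaussian kernel, take $u_k=k\Delta$ and $\nu_l=\delta_{u_l+1}-\delta_{u_l-1}$. The diagonal entries equal $\gamma=2e^{-1/2}$. The other entries are at most $2\sup_{|t|\ge\Delta-1}|h(t)|$ in absolute value, so an integer $\Delta=O(\sqrt{\log 2M})$ suffices.

For the other kernels, write

$$h(t)=\alpha\,t^\beta\,\mathbf 1\{t>0\}+h_0(t)\qquad(t\neq0),$$

where $\alpha\ne0$ and $h_0^{(\beta)}$ is Lipschitz on $[-1,1]$. For a small $\zeta>0$, put

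$$u_k=(2\beta+2)k\zeta,\qquad \nu_l=2^{-\beta}\sum_{q=0}^{\beta+1}(-1)^q\binom{\beta+1}{q}\delta_{u_l+(2q-1)\zeta}.$$

The even and the odd binomial coefficients each sum to $2^\beta$, so $\nu_l$ is an average of $2^\beta$ dipoles.

Each $\Gamma_{kl}$ is $2^{-\beta}$ times a finite difference of $h$ of order $\beta+1$, taken at the nonzero arguments $u_k-u_l-(2q-1)\zeta$. The function $h_0$ contributes $O(\zeta^{\beta+1})$. If $k\neq l$, all the arguments have the same sign, so the first term of $h$ contributes zero. If $k=l$, only the argument with $q=0$ is positive, so that term contributes $2^{-\beta}\alpha\zeta^\beta$.

Negate all the $\nu_l$ if $\alpha<0$, and set $\gamma=2^{-\beta}|\alpha|\zeta^\beta$. Choose $\zeta$ to be a power of two in $[c/(2M),c/M]$. For small enough $c$, the entrywise bound holds and all the points lie in $[0,1]$. ∎

### A.3 Proof of Lemma 2

There are $O(N)$ marks, and each cell retains at most $\beta+2$ of the atoms of $\mu$. Let $E_J$ be the restriction of $\hat\mu-\mu$ to a cell $J$ of the enlarged list of marks. The $E_J$ are independent and have mean zero. By Lagrange interpolation, each $E_J$ annihilates polynomials of degree at most $\beta$.

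At an atom $u$ of $\mu_J$, the value $L_k(u)$ is a Vandermonde determinant divided by the maximal one, so $|L_k(u)|\le1$. Therefore

$$\|E_J\|\le2(\beta+2)\,|\mu|(J)\le C\|\mu\|/N.$$

Summing the first inequality over cells gives $\|\hat\mu\|\le C\|\mu\|$.

Apply Lemma 1(a) on $J-v$ for each atom $v$ of $\nu$. On $J$, the function $u\mapsto\langle\delta_u,\nu\rangle$ is then within $|J|^\beta\Lambda_\nu(J)$ of a polynomial of degree at most $\beta$. Every cell that contains an atom of $\mu$ has $|J|^\beta\le N^{-\beta}$. Hence

$$\mathbb E\|\langle\hat\mu-\mu,\nu\rangle\|^2=\sum_J\mathbb E\|\langle E_J,\nu\rangle\|^2\le CN^{-2\beta-2}\|\mu\|^2\sum_J\Lambda_\nu(J)^2.$$

Each $J$ lies in a cell of $T$, and $\sum_J\Lambda_\nu(J)\le C\|\nu\|$. The claim follows. ∎

### A.4 Proof of Lemma 3

Set $t_0=-\infty$ and $t_N=\infty$. An open interval that contains $k$ of the $N$-quantiles of $\rho$, counted with multiplicity, lies in some $(t_j,t_{j+k+1})$. Its mass is therefore at most $(k+1)\rho(\mathbb R)/N$. Taking $k=0$ proves the first claim.

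Suppose a cell $J$ of $T^*$ contains $k_i$ entries of $T_i$. Any $m$ consecutive entries of the sorted list include a mark of $T^*$, so $\sum_ik_i<m$. Since $|A|\le\frac1m\sum_i|A_i|$,

$$\Lambda_A(J)\le\frac1m\sum_i\frac{(k_i+1)\Lambda(\mathbb R)}N\le\frac{2\Lambda(\mathbb R)}N.\qquad∎$$

### A.5 Proof of Theorem 1

The proof has three parts.

- We show that a short transcript leaves a random input with a large conditional covariance determinant.
- We encode a matrix–vector product in the fairness gradient of a linear model.
- We choose one distribution of matrices and vectors for each of the three bounds.

We bound the error averaged over a random dataset, so we may fix all the randomness of the protocol. The transcript $\Pi_i$ of client $i$ then takes at most $2^B$ values. Write $\Pi=(\Pi_1,\dots,\Pi_m)$.

We use the usual *rectangle property*. A feasible transcript occurs exactly when each client's input produces that client's recorded replies to its recorded incoming messages. Consequently, independent inputs remain independent given $\Pi$. The conditional law of input $i$ is its prior restricted to a set determined by $\Pi_i$.

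**Determinants.** For a positive semidefinite $q\times q$ matrix $\Sigma$, write $\operatorname{ld}\Sigma=\frac1q\log\det\Sigma$. Put $c_0=1/(2\pi e)$.

**Lemma 4.**

*(a) The function $\operatorname{ld}$ is concave. For a partition of the coordinates into blocks of equal size, $\operatorname{ld}\Sigma$ is at most the average of $\operatorname{ld}$ over the diagonal blocks.*

*(b) For bounded random positive semidefinite $q\times q$ matrices $\Sigma,\Sigma'$, possibly dependent,*

$$\mathbb E\operatorname{tr}(\Sigma\Sigma')\ge q\exp(\mathbb E\operatorname{ld}\Sigma+\mathbb E\operatorname{ld}\Sigma').$$

*(c) If $Z$ is uniform on $[-1,1]^q$ and $W$ takes at most $2^q$ values, then $\mathbb E\operatorname{ld}\operatorname{Cov}(Z\mid W)\ge\log c_0$.*

*Proof.* Part (a) is concavity of the log-determinant together with Fischer's inequality (Horn & Johnson, 2013). For (b), apply the arithmetic–geometric mean inequality to the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$, and then Jensen's inequality.

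For (c), $Z$ has differential entropy $q\log2$ and $W$ has entropy at most $q\log 2$. So the conditional differential entropy of $Z$ given $W$ is nonnegative. Gaussians maximize entropy for a given covariance (Cover & Thomas, 2006), so this conditional entropy is also at most $\frac q2\big(\log(2\pi e)+\mathbb E\operatorname{ld}\operatorname{Cov}(Z\mid W)\big)$. ∎

**The datasets.** Let $d'=d-1$ and $P=40$, and let $K$ divide $M$. Take $u_k,\nu_l,\Gamma,\gamma$ from Lemma 1(b). Choose $R\ge1$ at least as large as the magnitude of every point used there.

Use the linear model $f(x;\omega)=\omega^\top x$ at $\omega_0=2Re_1$. A record with *prediction* $u$ and *payload* $z\in[-1,1]^{d'}$ has features

$$x=\Big(\frac u{2R},\ \frac z{2\sqrt{d'}}\Big),$$

which have norm at most one. Each client holds $2^\beta PM$ pairs of records. Every pair has one record from each group, so $p=1/2$. There are two kinds of clients.

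*Gradient clients.* There are $m_1=\lfloor m/2\rfloor$ of these. They share a set $S\subseteq\{1,\dots,M\}$ of size $K$. Client $j$ has a matrix $X_j\in[-1,1]^{d'\times K}$ with columns $X_{j,k}$ indexed by $k\in S$. It divides its pairs equally among these indices. A pair with index $k$ has both predictions equal to $u_k$, with payload $X_{j,k}$ in group 1 and $-X_{j,k}$ in group 0. Thus $Q_j=0$, and the last $d'$ coordinates of $A_j$ are

$$\frac1{4K\sqrt{d'}}\sum_{k\in S}X_{j,k}\,\delta_{u_k}.$$

*Witness clients.* The other $m_2=m-m_1$ clients have zero payloads. Client $i$ has a vector $y_i\in[-1,1]^M$ whose entries are multiples of $1/P$. A pair represents the dipole $\delta_v-\delta_{v'}$ by having prediction $v$ in group 1 and $v'$ in group 0. For each $l$, the client takes $P|y_{i,l}|$ copies of each dipole of $\nu_l$, reversed if $y_{i,l}<0$. Its remaining pairs have both predictions equal to zero. Thus

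$$Q_i=\frac1{4M}\sum_ly_{i,l}\,\nu_l.$$

By (1), the last $d'$ coordinates of $\nabla\psi(\omega_0)$ are

$$G=\theta\Big(\sum_jX_j\Big)\Big(\Gamma\sum_iy_i\Big)_S,\qquad\theta=\frac1{16m^2KM\sqrt{d'}}.\tag{2}$$

For the rest of this proof, $g$ denotes the last $d'$ coordinates of the output.

**Continuous witnesses.** In the next two cases, we draw $Y_i$ uniformly from $[-1,1]^M$, independently of each other and of $S$ and the $X_j$. We split $[-1,1]$ into $P$ equal intervals and obtain $y_i$ by rounding each coordinate of $Y_i$ to the midpoint of its interval.

Let $G^\circ$ be (2) with $Y_i$ in place of $y_i$. Since $Y_i-y_i$ has the law of $Y_i/P$, linearity gives $\mathbb E\|G-G^\circ\|^2=\mathbb E\|G^\circ\|^2/P^2$. In each case, we find a number $\mathcal E$ such that

$$\mathbb E\|G^\circ\|^2\le\mathcal E,\qquad\mathbb E\|g-G^\circ\|^2\ge c_0^2\,\mathcal E.\tag{3}$$

Because $1/P\le c_0/2$, the triangle inequality in $L^2$ then yields

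$$\mathbb E\|g-G\|^2\ge c_0^2\,\mathcal E/4.\tag{4}$$

We also use the following consequence of Lemmas 1(b) and 4(c). If $M\ge B$ and $W$ takes at most $2^B$ values, then

$$\mathbb E\operatorname{ld}\big(\Gamma\operatorname{Cov}(Y_i\mid W)\Gamma^\top\big)\ge\log(c_0\gamma^2/4).\tag{5}$$

**Any number of rounds.** Take $K=M=B$. Give all gradient clients the same uniformly random matrix $X$, and set

$$\mathcal E=\theta^2m_1^2m_2\,d'M\gamma^2/4.$$

Uniform coordinates have variance $1/3$, so $\mathbb E\|G^\circ\|^2=\theta^2m_1^2m_2d'\|\Gamma\|_F^2/9\le\mathcal E$.

Condition on $(X,\Pi)$, which determines $g$. By the rectangle property, the $Y_i$ are independent, and the law of $Y_i$ depends only on $\Pi_i$. Put $\Sigma_i=\Gamma\operatorname{Cov}(Y_i\mid\Pi_i)\Gamma^\top$. The error is at least the conditional variance of $G^\circ$, so

$$\mathbb E\|g-G^\circ\|^2\ge\theta^2m_1^2\sum_i\ \sum_{\text{rows }\xi\text{ of }X}\mathbb E\,\xi^\top\Sigma_i\xi .$$

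In each term, we now condition on $\Pi_i$ alone. Lemma 4(b), Lemma 4(c) applied to $\xi$, and (5) give

$$\mathbb E\,\xi^\top\Sigma_i\xi\ge\mathbb E\operatorname{tr}\big(\operatorname{Cov}(\xi\mid\Pi_i)\Sigma_i\big)\ge Mc_0^2\gamma^2/4.$$

This proves (3). Since $\mathcal E\ge c\gamma^2/(mM^3)$, inequality (4) gives, for every $r$,

$$\sigma_r^2(B)\ge\frac c{mB^{2\beta+3}}.\tag{6}$$

**Two rounds.** Take $K=\lceil B/d'\rceil$ and $M=Kd'$, so that $B\le M\le2B$. Partition $\{1,\dots,M\}$ into $d'$ blocks of size $K$, and let $S$ be a uniformly random block. Let the $X_j$ be uniform, independent of each other and of $S$. Set

$$\mathcal E=\theta^2m_1m_2\,d'K\gamma^2/4.$$

Every row of $\Gamma$ has norm at most $3\gamma/2$, so $\mathbb E\|G^\circ\|^2\le\mathcal E$.

Condition on $S$, all the $Y_i$, and $\Pi$. By the rectangle property, the $X_j$ are independent, and the law of $X_j$ depends only on $(S,\Pi_j)$. Define

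$$C_j=\frac1{d'}\sum_{\text{rows }\xi\text{ of }X_j}\operatorname{Cov}(\xi\mid S,\Pi_j),\qquad w=\Gamma\sum_iY_i.$$

Bounding the error by the conditional variance gives

$$\mathbb E\|g-G^\circ\|^2\ge\theta^2d'\sum_j\mathbb E\,w_S^\top C_jw_S.\tag{7}$$

Regard $X_j$ as a vector with $Kd'\ge B$ entries. Then $C_j$ is the average of the diagonal blocks of $\operatorname{Cov}(X_j\mid S,\Pi_j)$. Lemma 4(a), followed by Lemma 4(c) for each value of $S$, gives

$$\mathbb E\operatorname{ld}C_j\ge\log c_0.\tag{8}$$

We now use the limit of two rounds. Let $\Phi_i$ be the first reply of witness client $i$. It is a function of $Y_i$ alone. Let $\Phi$ collect these replies.

The second-round replies of the witnesses cannot affect the transcript of a gradient client. Hence $\Pi_j$, and with it $C_j$, is a function of $S$, the matrices $X_1,\dots,X_{m_1}$, and $\Phi$. Given these variables, the $Y_i$ are independent with covariances $\operatorname{Cov}(Y_i\mid\Phi_i)$. Writing $\Sigma_i=\Gamma\operatorname{Cov}(Y_i\mid\Phi_i)\Gamma^\top$, we obtain

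$$\mathbb E\,w_S^\top C_jw_S\ge\sum_i\mathbb E\operatorname{tr}\big(C_j(\Sigma_i)_{SS}\big).\tag{9}$$

The block $S$ is uniform and independent of $\Phi_i$. Lemma 4(a) and (5) therefore give

$$\mathbb E\operatorname{ld}(\Sigma_i)_{SS}\ge\mathbb E\operatorname{ld}\Sigma_i\ge\log(c_0\gamma^2/4).$$

By (8) and Lemma 4(b), each term on the right of (9) is at least $Kc_0^2\gamma^2/4$. Substituting into (7) proves (3). Finally,

$$\mathcal E\ge\frac{c\gamma^2}{m^2KM^2}\ge\frac{c\,d}{m^2B^{2\beta+3}}.$$

Averaging the resulting lower bound with (6) gives $\sigma_2^2(B)\ge cV_2(B)$.

**One round.** Take $M=K=\lceil B/d'\rceil\le4B/d$, with independent uniform $X_j$. Independently, draw $l$ uniformly from $\{1,\dots,K\}$. Every witness client now divides all its pairs equally among the dipoles of $\nu_l$. Thus $Q_i=\nu_l/4$, and (2) holds with $y_i=Ke_l$.

With one round, $\Pi_j$ depends only on $X_j$. The matrix $C_j$ defined above is therefore independent of $l$, and it still satisfies (8). Conditioning on $(l,\Pi)$ and applying Lemma 4(b) gives

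$$\begin{aligned}\mathbb E\|g-G\|^2&\ge(\theta m_2K)^2\,d'\sum_j\frac1K\,\mathbb E\operatorname{tr}(C_j\Gamma\Gamma^\top)\\&\ge(\theta m_2K)^2\,d'\,m_1\,\frac{c_0\gamma^2}4\ \ge\ \frac c{mK^{2\beta+2}}\ \ge\ cV_1(B).\end{aligned}$$

In all three cases $M\le2B$. The claims about the number of records, the precision and the Gaussian range follow from the construction in Lemma 1(b). ∎

### A.6 Proof of Theorem 2

We first let messages contain real numbers. All the measures in the algorithms have norm $O(1)$, by Lemma 2. We repeatedly use the fact that an average of $m$ conditionally independent, centered vectors, each with second moment at most $v$, has second moment at most $v/m$.

**Three rounds.** The error is

$$g-\langle A,Q\rangle=\frac1m\sum_i\langle A_i,\tilde Q_i-Q'\rangle+\frac1m\sum_i\langle A,Q_i'-Q_i\rangle.$$

The terms of the first sum are independent and centered given $Q'$. The terms of the second are independent and centered. By Lemmas 2 and 3, each term has second moment $O(N^{-2\beta-3})$. So $g$ is unbiased with variance $O(V_3(N))$.

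**Two rounds.** The error is

$$\frac1m\sum_i\langle A_i,\tilde Q_i-\hat Q\rangle+\langle A,Q'-Q\rangle+\langle\hat A-A,Q'-\hat Q\rangle.$$

As above, the first two terms are centered with second moment $O(V_3(N))$.

For the third term, put $W(u)=\langle\delta_u,Q'-\hat Q\rangle$. Write $Q'-\hat Q=(Q'-Q)-(\hat Q-Q)$ and apply Lemma 2 with $\nu=\delta_u$ to each client. For every $u$, this gives

$$\mathbb E\,W(u)^2\le \frac{C}{mN^{2\beta+2}}.$$

The samples that form $\hat A$ are unbiased and independent of $W$. The third term is therefore centered, and its second moment is at most

$$\frac1{m^2\lfloor N/d\rfloor}\sum_i\|A_i\|\int\mathbb E\,W(u)^2\,d|A_i|(u)\le\frac{Cd}{m^2N^{2\beta+3}}.$$

The total is $O(V_2(N))$.

**One round.** The error is $\langle\hat A-A,\hat Q\rangle+\langle A,\hat Q-Q\rangle$. Apply Lemma 2 to each client, conditioning on $\hat Q$ in the first term. Both terms are centered with second moment at most $C\lfloor N/d\rfloor^{-2\beta-2}/m=O(V_1(N))$.

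**Encoding.** Atom locations lie in $\mathcal L$ and cost $O(b)$ bits each. A mark affects a sketch only through its position relative to $\mathcal L$: it either equals a point of $\mathcal L$ or lies in one of the gaps. Sending this position costs $O(b)$ bits. Positions respect the order of the marks, so the server can compute the positions of $T^*$ from those of the $T_i$.

Every other transmitted coordinate has magnitude $O(1)$. Round each one, independently and without bias, to an adjacent multiple of $N^{-\beta-3}$. This costs $O(\log N)$ bits per coordinate.

A message has $O(N)$ coordinates, so rounding adds a conditionally centered error of norm $O(N^{-\beta-2})$. Unbiasedness, conditional independence across clients and the norm bounds are all preserved. Since $h$ is bounded, each per-client second moment above increases by $O(N^{-2\beta-4})$, which leaves all three estimates valid. ∎

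### A.7 Proof of Corollary 2

Use the distribution of datasets that proved (6), with its value of $\mathcal E$. Write $g_0=\nabla\psi(\omega_0)$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

The first coordinate of $g_0$ tends to zero uniformly as $R\to\infty$, and the other coordinates do not depend on $R$. Choose $R$ so large that the first coordinate is at most $\sqrt{\mathcal E}$ in absolute value. Then $\|g_0\|_{L^2}\le3\sqrt{\mathcal E}$.

Since $\|x_a\|\le1$ and $|s_a-p|=1/2$, the Hessian of $\psi$ has norm at most $L=\sup|\kappa''|$ everywhere. Put

$$\varepsilon=c_0/24,\qquad \tau=L/\varepsilon,\qquad \ell(\omega)=\frac\tau2\|\omega-\omega_0\|^2.$$

Then $F$ is strongly convex with condition number at most $(1+\varepsilon)/(1-\varepsilon)<2$.

Given $\hat\omega$, the server can form

$$g=-\tau(\hat\omega-\omega_0)=\nabla\psi(\hat\omega)-\nabla F(\hat\omega)$$

without further communication. By (4), $\|g-g_0\|_{L^2}\ge c_0\sqrt{\mathcal E}/2$. On the other hand, $\nabla\psi$ is $L$-Lipschitz, so

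$$\|g-g_0\|\le\|\nabla F(\hat\omega)\|+\varepsilon\|g\|\le\|\nabla F(\hat\omega)\|+\varepsilon\|g-g_0\|+\varepsilon\|g_0\|.$$

Rearranging and taking $L^2$ norms gives

$$\|\nabla F(\hat\omega)\|_{L^2}\ge\Big(\frac{(1-\varepsilon)c_0}2-3\varepsilon\Big)\sqrt{\mathcal E}\ge\frac{c_0}4\sqrt{\mathcal E}.$$

Since $\mathcal E\ge c/(mB^{2\beta+3})$, the claim follows. ∎
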